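\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand\define[1]{\textbf{#1}}
\newcommand\pto{\nrightarrow}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\B{\mathbf B}
\newcommand\G{\mathcal G}
\newcommand\HH{\mathcal H}
\newcommand\D{\mathcal D}
\newcommand\F{\mathcal F}
\newcommand\Sq{\mathcal S}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Subgame perfection up to isomorphism of open games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hedges showed that the subgame perfect equilibria of a sequential game are the states of an open game that factor along its decisions, and proposed this separability as a definition of subgame perfection for arbitrary open games.
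We study how far it can be made independent of the factorisation, for finite games of perfect information in which each player moves once.
While all payoffs are left open, a state that is separable for any factorisation into decisions and lenses has a subgame perfect play.
Once the payoffs are composed in, this fails: two three-player games without ties can be isomorphic as open games, by an isomorphism preserving every play, and yet have different subgame perfect plays.
We measure the loss for $n \to \infty$ players, each with a fixed number $m \geq 2$ of actions, and independent uniform payoffs.
With probability tending to $1$, a constant fraction of all $m^n$ plays are subgame perfect in some isomorphic game.
No isomorphism invariant guesses the first subgame perfect move with probability above $1/m + o(1)$.
The best invariant list of at most $\exp ((1 - 1/m)(n + t \sqrt n))$ plays contains the subgame perfect play with probability tending to the standard normal distribution function at $t$.
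Ranking plays by their number of Nash equilibria attains this limit.
\end{abstract}

\section{Introduction}

Compositional game theory represents a game by a morphism in a symmetric monoidal category \cite{ghwz}.
Such a morphism is an isomorphism class of open games.
It records strategy profiles, their observable behaviour and their best responses, but it does not record the expression from which the game was built.
Nash equilibria can be read from this data, as the profiles that are best responses to themselves.

For dynamic games, however, one usually wants subgame perfect equilibria.
Hedges \cite{hedges} recovers them using morphisms between open games.
He writes a sequential game as a $\odot$-composite of decisions, and proves that its states are the Nash equilibria, while the $\odot$-composites of states of the decisions are the subgame perfect ones.
He proposes to define subgame perfection for general open games by this $\odot$-separability, and applies it to a market entry game whose payoffs are part of the open game.
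The theorem concerns one factorisation.
For the proposal to define a property of open games, different factorisations should give the same answer.

We first prove that they do, as far as plays are concerned, provided that all the payoffs of the finite sequential game are left open (theorem \ref{thm:rigid}).
This strengthens Hedges' theorem, and our remaining results show how quickly the strengthening breaks down.
After the payoffs are composed in, three players suffice for isomorphic open games to have different subgame perfect plays.
In the absence of ties, two do not.

The failure is typical of large games.
Take $n$ players with $m$ actions each, where $m$ is fixed, and compose in independent uniform payoffs.
There is one subgame perfect play, but with high probability $\Theta (m^n)$ plays belong to separable states (theorem \ref{thm:hull}).
Composing in the payoffs of a single player already has this effect.
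The lower bound applies to every isomorphism-invariant solution concept that always contains the subgame perfect play, however it is defined.
If the concept need only contain that play with a fixed probability strictly between $0$ and $1$, then $\exp ((1 - 1/m) n + O (\sqrt n))$ plays are necessary and sufficient, and we find the second-order term (theorem \ref{thm:list}).
To that order, the whole best response relation is no more informative than the number of Nash equilibria with each play.

The closest earlier observation that we know is in \cite[section V]{ghwz}: as a scalar open game, the prisoner's dilemma is isomorphic to a one-player game.
That game has only one equilibrium, so no refinement is affected.
Invariance of solution concepts is a classical theme \cite{km}, and the normal form of a game of perfect information without ties does determine its subgame perfect outcome, by iterated weak dominance \cite{moulin}.
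The difference is that an isomorphism of open games need not act on each player separately.
Biggar and Shames \cite{bs} study two-player games up to isomorphism of a different graph, whose arcs are unilateral improvements.
The subgame perfection operator of \cite{gklf} changes the open game itself, so our bounds do not apply to it.

Backward induction with random payoffs is studied, for two players, in \cite{ab}.
Our comparison of two partly resampled copies of a game is borrowed from work on noise sensitivity \cite{bks} and recursive tree processes \cite{aldous}.
The passage from a central limit theorem to an optimal list size is the standard argument for second-order source coding, which goes back to Strassen \cite{strassen}.

\section{Sequential games}

\begin{definition}
An $n$-player \define{sequential game} consists of finite sets of actions $X_1, \ldots, X_n$, each with at least two elements, and a payoff function $k : Z \to \R^n$ on the set $Z = \prod_i X_i$ of \define{plays}.
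It is \define{generic} if every component $k_i$ is injective.
\end{definition}

A \define{node} is a sequence $v = (x_1, \ldots, x_{i - 1})$ with $1 \leq i \leq n$.
It is owned by player $i$, its \define{height} is $n - i + 1$, and its \define{children} are the sequences $vx$ for $x \in X_i$.
We write $k_v$ for the owner's payoff $k_i$, and $Z_v$ for the set of plays extending $v$.
We say that $v$ lies \define{on} these plays.
The root is written $\varnothing$.

A \define{profile} $\sigma$ chooses an action $\sigma (v)$ at every node.
Following it from $v$ leads to a play $z_v (\sigma)$, and $z (\sigma) = z_\varnothing (\sigma)$ is the play of $\sigma$.
When $v$ is itself a play we put $Z_v = \{ v \}$ and $z_v (\sigma) = v$.
The optimal actions at a node $v$ of player $i$ are
\[ b_v^k (\sigma) = \argmax_{x \in X_i} k_v (z_{vx} (\sigma)) \]

Since each player moves once, $\sigma$ is a \define{Nash equilibrium} iff $\sigma (v) \in b_v^k (\sigma)$ at every node on $z (\sigma)$.
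It is \define{subgame perfect} iff this holds at every node.
We call the plays of such profiles Nash plays and subgame perfect plays.
A generic game has exactly one subgame perfect equilibrium, and we write $z^* (k)$ for its play.

\begin{proposition}\label{prop:count}
In a generic game, the proportion of Nash equilibria among the profiles with play $z$ is
\[ w (z) = \prod_u \prod_d \frac{| \{ y \in Z_d \mid k_u (y) < k_u (z) \} |}{| Z_d |} \]
where $u$ ranges over the nodes on $z$, and $d$ over the children of $u$ with $z \notin Z_d$.
\end{proposition}

\begin{proof}
The subtrees at these children $d$ are disjoint.
So for a uniformly random profile $\sigma$ with play $z$, the plays $z_d (\sigma)$ are independent and uniform in $Z_d$.
The profile is a Nash equilibrium iff $k_u (z_d (\sigma)) < k_u (z)$ for all such $u$ and $d$.
\end{proof}

\section{Open games and isomorphisms}

This section collects what we need from \cite{hedges}.

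A \define{lens} $(X, S) \to (Y, R)$ between pairs of sets consists of a view function $f : X \to Y$ and an update function $g : X \times R \to S$.
Following it by a lens $(f', g')$ gives the view $f' \circ f$ and the update $(x, q) \mapsto g (x, g' (f (x), q))$.
Put $I = (1, 1)$.
Lenses $I \to (X, S)$ are elements of $X$, called \define{histories}, and lenses $(Y, R) \to I$ are functions $Y \to R$, called \define{continuations}.

\begin{definition}
An \define{open game} $\G : \Phi \pto \Psi$ has a set $\Sigma (\G)$ of profiles, a lens $\G (\sigma) : \Phi \to \Psi$ for each profile, and a best response relation $\B_\G (h, k)$ on $\Sigma (\G)$ for each history $h : I \to \Phi$ and continuation $k : \Psi \to I$.
A \define{state} of $\G$ over $k$ is a profile $\sigma$ such that $(\sigma, \sigma) \in \B_\G (h, k)$ for every $h$.
\end{definition}

The composite $\HH \odot \G$ has profiles $(\sigma, \tau) \in \Sigma (\G) \times \Sigma (\HH)$ and lenses $\HH (\tau) \circ \G (\sigma)$.
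Its relation at $(h, k)$ contains $((\sigma, \tau), (\sigma', \tau'))$ iff
\begin{align*}
(\sigma, \sigma') &\in \B_\G (h, k \circ \HH (\tau)) \\
(\tau, \tau') &\in \B_\HH (\G (\sigma) \circ h, k)
\end{align*}
A lens is regarded as an open game with one profile, which is always a best response to itself.

By an \define{isomorphism} $\G \cong \G'$ we always mean a globular one.
This is a bijection between the profiles of two games of the same type that preserves their lenses, and preserves and reflects every relation $\B (h, k)$.
The category of open games is the quotient by exactly this equivalence \cite{ghwz}.

Given $X_1, \ldots, X_n$, let $\D_i$ be the decision of player $i$, of type
\[ \textstyle \left( \prod_{j < i} X_j, \R^{i - 1} \right) \pto \left( \prod_{j \leq i} X_j, \R^i \right) \]
Its profiles are the functions $\tau : \prod_{j < i} X_j \to X_i$.
The lens $\D_i (\tau)$ has view $v \mapsto v \tau (v)$, and its update deletes the last payoff.
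We have $(\tau, \tau') \in \B_{\D_i} (v, k)$ iff $\tau' (v)$ maximises $x \mapsto k_i (vx)$.
Put
\[ \Sq = \D_n \odot \cdots \odot \D_1 : I \pto (Z, \R^n) \]

\begin{proposition}[{\cite[theorem 4 and its proof]{hedges}}]\label{prop:hedges}
The profiles of $\Sq$ are those of the sequential game, and the lens $\Sq (\sigma)$ is the point $z (\sigma)$.
For the continuation $k$, the set of best responses to $\sigma$ is
\[ R_k (\sigma) = \{ \sigma' \mid \sigma' (v) \in b_v^k (\sigma) \text{ for all } v \text{ on } z (\sigma) \} \]
The states over $k$ are the Nash equilibria.
A profile $(\sigma_1, \ldots, \sigma_n)$ is subgame perfect iff each $\sigma_i$ is a state of $\D_i$ over $k \circ \D_n (\sigma_n) \circ \cdots \circ \D_{i + 1} (\sigma_{i + 1})$.
\end{proposition}

\begin{definition}
Let $\overline k : (Z, \R^n) \to (Z, 1)$ be the lens with identity view and update $(z, *) \mapsto k (z)$.
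The game with its payoffs \define{composed in} is
\[ \Sq_k = \overline k \odot \Sq : I \pto (Z, 1) \]
\end{definition}

Thus an isomorphism $\Sq_k \cong \Sq_{k'}$ is a permutation $\varphi$ of the profiles such that, for all $\sigma$,
\begin{equation}\label{eq:iso}
z (\varphi \sigma) = z (\sigma) \qquad \varphi (R_k (\sigma)) = R_{k'} (\varphi \sigma)
\end{equation}
The whole play remains visible on the boundary of $\Sq_k$.
Discarding part of it, as in the example of \cite{hedges}, can only make more games isomorphic, so our lower bounds also cover that case.

\section{Separable states}

Some restriction on factorisations is needed, since every state is separable for the factorisation with a single factor.
We keep just one property of decisions.

\begin{definition}
An open game $\HH$ is \define{elementary} if whether $(\tau, \tau') \in \B_\HH (h, k)$ does not depend on $\tau$.
A \define{presentation} of $\G$ is an isomorphism
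\[ \G \cong \HH_r \odot \cdots \odot \HH_1 \]
with every $\HH_j$ elementary.
A state of $\G$ over $k$ is \define{separable} if some presentation takes it to a tuple $(\tau_1, \ldots, \tau_r)$ in which each $\tau_j$ is a state of $\HH_j$ over
\[ k \circ \HH_r (\tau_r) \circ \cdots \circ \HH_{j + 1} (\tau_{j + 1}) \]
\end{definition}

Decisions and lenses are elementary, and remain so when tensored with an identity.
By the interchange law, every string diagram of decisions and lenses therefore gives a presentation.
The number of factors and the types between them are unrestricted, and separability is invariant under isomorphism by construction.

\begin{theorem}\label{thm:rigid}
For every sequential game, generic or not, the plays of the separable states of $\Sq$ over $k$ are exactly the subgame perfect plays.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

The reason is that a presentation of $\Sq$ must be valid for all continuations at once.
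This forces each factor to control a set of nodes of the tree, although the factors need not occur in the order of play.

\section{Hidden nodes}

We now construct isomorphisms that do not respect the division of a profile into nodes.

\begin{definition}
Let $v$ be a node of height $1$ that extends or equals $ux$, for a node $u$ and an action $x$.
We say that $v$ is \define{hidden by} $u$ if there is an action $x' \neq x$ such that $k_u (z) < k_u (z')$ for all $z \in Z_v$ and $z' \in Z_{ux'}$.
\end{definition}

The action $x$ may still be optimal at $u$, when it leads somewhere other than $v$.

\begin{proposition}\label{prop:hidden}
Let $v$ be hidden by $u$, and let $\pi$ be a permutation of $X_n$.
Define $k'$ by $k'_n (v \pi (y)) = k_n (vy)$ for $y \in X_n$, leaving every other payoff unchanged.
Then $\Sq_k \cong \Sq_{k'}$, by a permutation of profiles that depends only on $u$, $v$ and $\pi$.
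\end{proposition}

\begin{proof}
See appendix.
\end{proof}

Whether a node is hidden does not depend on $k_n$, so the proposition can be applied at several hidden nodes in succession.
We call the resulting payoff functions \define{variants} of $k$.

\begin{definition}
An \define{invariant rule} assigns a set $\Pi (k) \subseteq Z$ to each generic $k$, in such a way that $\Pi (k) = \Pi (k')$ whenever $\Sq_k \cong \Sq_{k'}$.
The \define{perfect hull} is the invariant rule
\[ P (k) = \{ z^* (k') \mid k' \text{ generic and } \Sq_{k'} \cong \Sq_k \} \]
\end{definition}

The hull is the smallest invariant rule that always contains $z^* (k)$.
Each isomorphism $\Sq_k \cong \Sq_{k'}$ is a presentation.
So by proposition \ref{prop:hedges}, every element of $P (k)$ is the play of a separable state of $\Sq_k$, and in particular is a Nash play of $k$.

\begin{proposition}\label{prop:two}
For a generic game with two players, $P (k) = \{ z^* (k) \}$.
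\end{proposition}

\begin{proof}
Write profiles as $(x, \tau)$, and let $\tau^*$ be the subgame perfect strategy of player 2.
Let $C (\tau)$ be the set on which $\tau$ agrees with $\tau^*$.
Let $W (x)$ be the set of strategies of player 2 against which $x$ is optimal.
The profiles to which $(x, \tau)$ is a best response form the set $C (\tau) \times W (x)$, which is nonempty if $(x, \tau)$ is a state.
The sets $W (x)$ are pairwise disjoint.
Hence a state is subgame perfect iff its set is maximal under inclusion among the sets of all profiles.
Isomorphisms preserve this property.
\end{proof}

From now on every $X_i$ is $\{ 0, \ldots, m - 1 \}$, where $m \geq 2$.

\begin{proposition}\label{prop:three}
For three players there is a nonempty open set of generic payoff functions with the following properties.
The Nash plays are $000$ and $100$, and $z^* (k) = 100$.
The node $11$ is hidden by the root, and permuting $k_3$ at this node gives a variant with subgame perfect play $000$.
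\end{proposition}

\begin{proof}
Put $k_3 = - x_3$, and
\[ k_1 = \begin{cases} 1 & x_1 = 0 \\ 2 & x_1 x_2 = 10 \\ 0 & \text{otherwise} \end{cases} \qquad
k_2 = \begin{cases} 1 & x_2 = 0 \\ 2 & x_2 x_3 = 11 \\ 0 & \text{otherwise} \end{cases} \]
where juxtaposition denotes a sequence.
Take any generic function with all the strict inequalities of these.
The node $11$ is hidden by the root, with $x' = 0$.
In a Nash play we must have $x_3 = 0$, hence $x_2 = 0$, hence $x_1 \leq 1$.
Under backward induction players 3 and 2 always choose $0$, so player 1 chooses $1$.

Now exchange $k_3 (110)$ and $k_3 (111)$.
Player 3 chooses $1$ at the node $11$, so player 2 chooses $1$ at the node $1$, so player 1 chooses $0$.
The play is $000$.
Both plays lie in $P (k)$, so both are Nash plays.
\end{proof}

In this example the hull excludes no Nash play, and the same can happen with exponentially many of them.

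\begin{proposition}\label{prop:worst}
For every $n \geq 3$ there is a generic game with exactly $m^{n - 3} + 1$ Nash plays, all of which lie in $P (k)$.
\end{proposition}

\begin{proof}
See appendix.
\end{proof}

\section{Random games}

Fix $m \geq 2$, let $n \geq 4$, and let the payoffs $k_i (z)$ be independent and uniform in $[0, 1]$.
The game is almost surely generic.
All constants in this section depend only on $m$.

Call a node of height $1$ \define{masked} if it is hidden by its ancestor of height $3$.
This depends only on $k_{n - 2}$.
For every node $v$ of height $1$ choose a uniformly random permutation $\pi_v$, independently of each other and of $k$.
Let $k^\pi$ be the variant obtained by applying $\pi_v$ at each masked node $v$.
Then $\Sq_{k^\pi} \cong \Sq_k$.
Moreover $k^\pi$ has the same distribution as $k$, as one sees by conditioning on $\pi$ and $k_1, \ldots, k_{n - 1}$.

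For a node $u$ of height $h \geq 3$, let $\nu_u$ be the conditional distribution, given $k$, of the play reached from $u$ by the subgame perfect equilibrium of $k^\pi$.
It depends only on the payoffs of the last $h$ players on $Z_u$.
Put
\[ \| \nu_u \|^2 = \sum_z \nu_u (z)^2 \qquad \rho_h = \E \| \nu_u \|^2 \]
The number $\rho_h$ depends on neither $u$ nor $n$.
It is the probability that two independent choices of $\pi$ lead from $u$ to the same play.

\begin{proposition}\label{prop:decay}
There is a constant $0 < \theta < 1$ such that $\rho_h \leq \theta^{h - 3}$ for all $h \geq 3$.
\end{proposition}

\begin{proof}
See appendix.
\end{proof}

So backward induction amplifies a small ambiguity in the last three moves as it works towards the root.
Write $\nu = \nu_\varnothing$, and let $A (k)$ be its support, so that $A (k) \subseteq P (k)$.

\begin{theorem}\label{thm:hull}
There are constants $c, C > 0$ such that:
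\begin{itemize}
\item With probability tending to $1$ as $n \to \infty$, we have $| P (k) | \geq | A (k) | \geq c \, m^n$.
\item For $3 \leq h \leq n$, each fixed sequence of $n - h$ opening moves extends to a play in $A (k)$ with probability at least $1 - C \theta^h$.
\end{itemize}
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

The order $m^n$ is optimal, being the number of all plays.
We do not determine the best constant $c$.
Theorem \ref{thm:rigid} now turns out to need every one of the $n$ payoffs to be open.

\begin{corollary}\label{cor:wire}
Let $\kappa : (Z, \R^n) \to (Z, \R^{n - 1})$ be the lens with identity view whose update inserts the payoff $k_{n - 2} (z)$.
With probability tending to $1$, the separable states of $\kappa \odot \Sq$ over the other $n - 1$ components of $k$ have at least $c \, m^n$ different plays.
\end{corollary}

\begin{proof}
Fix any choice of $\pi$.
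Modify $\D_n$ by applying $\pi_v$ to its set of optimal actions at each masked history $v$.
The modified factor is elementary.
The permutation of profiles given by proposition \ref{prop:hidden} works for all payoff functions with the given component $k_{n - 2}$.
It is therefore an isomorphism from $\kappa \odot \Sq$ to the modified composite.
In this presentation the subgame perfect equilibrium of $k^\pi$ is separable, so every play in $A (k)$ occurs.
\end{proof}

For $m = 2$ the modified factor is an ordinary decision, followed by a lens that negates its payoff at certain plays.

The size of the hull leaves open the possibility that most of its plays come from exceptional variants, and that a much smaller invariant rule is usually right.
The next two results bound what such a rule can achieve.
Both rest on the identity
\begin{equation}\label{eq:guess}
\begin{split}
\Pr [z^* (k) \in \Pi (k)] &= \Pr [z^* (k^\pi) \in \Pi (k)] \\ &= \E \, \nu (\Pi (k))
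\end{split}
\end{equation}
which holds for invariant $\Pi$ because $k^\pi$ is distributed as $k$ and $\Pi (k^\pi) = \Pi (k)$.

\begin{proposition}\label{prop:first}
A guess depending only on the isomorphism class of $\Sq_k$ equals the first move of $z^* (k)$ with probability at most $1/m + \sqrt{m \theta^{n - 4}}$.
\end{proposition}

\begin{proof}
Put $p_x = \nu (Z_x)$.
Then $\E \sum_x p_x^2$ is the probability that two independent choices of $\pi$ give the same first move.
Except with probability at most $m \rho_{n - 1}$, they give different plays from every child of the root.
In that case player 1 maximises over two disjoint sets of independent payoffs, so the two first moves are independent and uniform.
Hence
\[ \textstyle \E \sum_x (p_x - 1/m)^2 = \E \sum_x p_x^2 - 1/m \leq m \rho_{n - 1} \]
and so $\E \max_x p_x \leq 1/m + \sqrt{m \rho_{n - 1}}$.
Now apply \eqref{eq:guess} and proposition \ref{prop:decay}.
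\end{proof}

\begin{proposition}\label{prop:clt}
Put $z^* = z^* (k^\pi)$.
Let $q$ be either $\nu$ or the function $w$ of proposition \ref{prop:count} for the game $k^\pi$.
As $n \to \infty$,
\[ \frac{1}{\sqrt n} \left( \frac{- \ln q (z^*)}{1 - 1/m} - n \right) \]
converges in distribution to a standard normal variable.
\end{proposition}

\begin{proof}
See appendix.
\end{proof}

\begin{theorem}\label{thm:list}
Fix $t \in \R$ and put
\[ L = \exp \left( (1 - 1/m) (n + t \sqrt n) \right) \]
As $n \to \infty$, the maximum of $\Pr [z^* (k) \in \Pi (k)]$, over invariant rules with $| \Pi (k) | \leq L$ for all $k$, tends to
\[ N (t) = \frac{1}{\sqrt{2 \pi}} \int_{- \infty}^t e^{- s^2 / 2} \, ds \]
The limit is attained by the rule that selects $z$ iff at most $L$ plays have at least as many Nash equilibria as $z$ has.
\end{theorem}

\begin{proof}
Fix $\varepsilon > 0$ and put $z^* = z^* (k^\pi)$.
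The plays $z \in \Pi (k)$ with $\nu (z) \leq \varepsilon / L$ have total $\nu$-measure at most $\varepsilon$.
So \eqref{eq:guess} gives
\[ \Pr [z^* (k) \in \Pi (k)] \leq \Pr [\nu (z^*) > \varepsilon / L] + \varepsilon \]
The right hand side does not involve $\Pi$, and tends to $N (t) + \varepsilon$ by proposition \ref{prop:clt}.

The stated rule selects at most $L$ plays, and it is invariant by \eqref{eq:iso}.
Every play has the same number of profiles, so the rule ranks plays by $w$.
In the formula for $w (z)$, condition on $k_u (z) = s$.
The $m - 1$ factors at $u$ are then independent with mean $s$, so their product has unconditional mean $1/m$.
Different nodes on $z$ involve different players.
Hence $\E w (z) = m^{-n}$ and $\E \sum_z w (z) = 1$.

Apply the rule to $k^\pi$.
It selects $z^*$ whenever $w (z^*) \geq 1 / (\varepsilon L)$ and $\sum_z w (z) \leq 1 / \varepsilon$.
The first event has probability tending to $N (t)$ by proposition \ref{prop:clt}.
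The second fails with probability at most $\varepsilon$ by Markov's inequality.
Now let $\varepsilon \to 0$.
\end{proof}

With two actions, then, an invariant rule typically needs $\Theta (2^n)$ plays if it must always be right, and about $(\sqrt e)^n$ plays if it must be right half of the time.
The lower bounds use invariance only through $\Pi (k^\pi) = \Pi (k)$.
They therefore remain true for measurable rules that are also told the exact payoffs of every player except the last.

\section{Example: Market entry with litigation}

For $m = 2$, the game of proposition \ref{prop:three} describes an entrant, an incumbent and a court.
The entrant stays out ($0$) or enters ($1$).
The incumbent accommodates ($0$) or sues ($1$).
The court dismisses ($0$) or upholds ($1$) the claim.
To keep the tree balanced, all three moves are made on every branch.

Unopposed entry is profitable, but litigation is so costly that the entrant would rather stay out than be sued, whatever the verdict.
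The incumbent wishes to sue exactly when the claim will be upheld.
If the court prefers to dismiss, a threat to sue is not credible, and the entrant enters.
If the court prefers to uphold a claim brought after entry, the threat is credible, and the entrant stays out.

These two situations are the same morphism in the category of open games.
There are $128$ profiles.
The isomorphism reverses the court's planned verdict after entry and a lawsuit in the $64$ profiles where the entrant stays out, and fixes the others.

To see why this goes undetected, note that the court's preference is tested only by profiles in which the entrant enters and is sued.
In every best response to such a profile, the entrant stays out.
But once the entrant stays out, the planned verdict influences no best response: the entrant's choice does not depend on it, and the incumbent's node after entry is off the play.
Thus the open game records that the court prefers one of two verdicts, and that one of two verdicts makes a lawsuit worthwhile.
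It does not record whether they are the same verdict.

\onecolumn
\appendix

\begin{proof}[Proof (theorem \ref{thm:rigid})]
Subgame perfect equilibria are separable by proposition \ref{prop:hedges}.
For the converse, fix a presentation $\Sq \cong \HH_r \odot \cdots \odot \HH_1$.
Use it to identify the set of profiles with $\prod_j \Sigma (\HH_j)$, and write $\sigma [j]$ for the $j$th component of $\sigma$.
A \emph{box} is a product of subsets of the sets $\Sigma (\HH_j)$, which we call its \emph{sides}.
By the definition of $\odot$, every set $R_k (\sigma)$ is a box.
Its $j$th side is the set of best responses in $\HH_j$ for the history $\HH_{j - 1} (\sigma [j - 1]) \circ \cdots \circ \HH_1 (\sigma [1])$ and the continuation $k \circ \HH_r (\sigma [r]) \circ \cdots \circ \HH_{j + 1} (\sigma [j + 1])$.
This side does not depend on $\sigma [j]$, since $\HH_j$ is elementary.
The box is nonempty, since the action sets are finite.

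We first show that each node is controlled by one factor.
Let $v$ be a node of player $i$, and let $Y$ be a nonempty subset of $X_i$.
Choose $\sigma$ with $v$ on its play.
Choose a continuation whose $i$th component is the indicator of $\bigcup_{x \in Y} Z_{vx}$ and whose other components are zero.
The set of best responses to $\sigma$ is then $\{ \sigma' \mid \sigma' (v) \in Y \}$, so this set is a box.
In particular, for each action $x$, both $C_x = \{ \sigma' \mid \sigma' (v) = x \}$ and its complement are nonempty boxes.

If $C_x$ had two proper sides, its complement would project onto every factor.
Being a box, the complement would then contain all profiles, which is false.
So $C_x$ has exactly one proper side.
Two nonempty boxes whose only proper sides have different indices must intersect.
The sets $C_x$ are disjoint, so their proper sides have a common index $j (v)$.
Thus $\sigma (v)$ is a function of $\sigma [j (v)]$.

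Conversely, suppose that $\sigma$ and $\sigma'$ agree at every node $v$ with $j (v) = j$.
Replacing the $j$th component of $\sigma$ by $\sigma' [j]$ then changes the action at no node, so it does not change the profile.
Hence $\sigma [j] = \sigma' [j]$.

Now let $\sigma^*$ be a state over $k$ that is separable in this presentation.
Suppose that $\sigma$ agrees with $\sigma^*$ at all nodes $u$ with $j (u) > j$.
Then $\sigma [l] = \sigma^* [l]$ for all $l > j$.
Since $\sigma^* [j]$ is a state of $\HH_j$ over the resulting continuation, it lies in the $j$th side of $R_k (\sigma)$.
This box is nonempty, so it contains a profile with $j$th component $\sigma^* [j]$.
Therefore, for every such $\sigma$,
\begin{equation}\label{eq:triangular}
\sigma^* (v) \in b_v^k (\sigma) \quad \text{for all } v \text{ on } z (\sigma) \text{ with } j (v) = j
\end{equation}

Construct a subgame perfect equilibrium $\tau$ by backward induction, choosing $\tau (v) = \sigma^* (v)$ whenever that action is optimal.
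Call a node $v$ \emph{$j$-reachable} if $\sigma^* (u)$ leads towards $v$ at every proper ancestor $u$ of $v$ with $j (u) > j$.
We claim that $\tau (v) = \sigma^* (v)$ whenever $v$ is $j (v)$-reachable.
We argue by downward induction on $j = j (v)$.

Define $\sigma$ to lead towards $v$ at the proper ancestors of $v$.
At any other node $u$, let it equal $\sigma^*$ if $j (u) > j$, and $\tau$ otherwise.
Since $v$ is $j$-reachable, $\sigma$ agrees with $\sigma^*$ wherever $j (u) > j$.
So $\sigma^* (v) \in b_v^k (\sigma)$ by \eqref{eq:triangular}.
Let $u$ be a node visited when following $\sigma$ from a child of $v$.
Then $u$ is $j$-reachable.
If $j (u) > j$ it is also $j (u)$-reachable, and the inductive hypothesis gives $\sigma (u) = \sigma^* (u) = \tau (u)$.
If $j (u) \leq j$ then $\sigma (u) = \tau (u)$ by definition.
Hence $z_{vx} (\sigma) = z_{vx} (\tau)$ for every $x$.
It follows that $\sigma^* (v) \in b_v^k (\tau)$, and so $\tau (v) = \sigma^* (v)$, proving the claim.

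A node on $z (\sigma^*)$ is $j$-reachable for every $j$.
Therefore $z (\sigma^*) = z (\tau)$.
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:hidden})]
Let $x$ be the action at $u$ leading towards $v$, and let $x'$ witness that $v$ is hidden.
If $\sigma (u) = x$, put $\varphi \sigma = \sigma$.
Otherwise, obtain $\varphi \sigma$ from $\sigma$ by replacing $\sigma (v)$ with $\pi (\sigma (v))$.
This is a permutation of the profiles, because it does not change the action at $u$.

Let $Q$ be the set of nodes on the path from $ux$ to $v$, including both ends.
A path starting outside $Q$ can reach $v$ only by taking the action $x$ at $u$.
Hence $z_a (\varphi \sigma) = z_a (\sigma)$ for every $a \notin Q$.
In particular $z (\varphi \sigma) = z (\sigma)$.

Next we show that
\begin{equation}\label{eq:same}
b_a^{k'} (\varphi \sigma) = b_a^k (\sigma) \quad \text{for every node } a \neq v \text{ on } z (\sigma)
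\end{equation}
For $a \neq v$, the functions $k'_a$ and $k_a$ agree on $Z_a$.
This settles the case $\sigma (u) = x$.
If $\sigma (u) \neq x$ then $a \notin Q$, so no child of $a$ lies in $Q$ unless $a = u$.
It remains to consider $a = u$, whose only child in $Q$ is $ux$.
The plays $z_{ux} (\sigma)$ and $z_{ux} (\varphi \sigma)$ are either equal or both in $Z_v$.
In the latter case $x$ is strictly worse than $x'$ for both profiles, so the set of optimal actions is unchanged.
This proves \eqref{eq:same}.

Suppose that $v$ is not on $z (\sigma)$.
Then $R_{k'} (\varphi \sigma) = R_k (\sigma)$ by \eqref{eq:same}.
This set places no condition on the action at $v$, so $\varphi$ maps it onto itself.

Suppose instead that $v$ is on $z (\sigma)$.
Then $u$ is also on $z (\sigma)$, and $x \notin b_u^k (\sigma)$.
So every $\sigma' \in R_k (\sigma)$ has $\sigma' (u) \neq x$, and $\varphi$ acts on all of these profiles by applying $\pi$ at $v$.
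By the definition of $k'$ we have $b_v^{k'} (\varphi \sigma) = \pi (b_v^k (\sigma))$.
Together with \eqref{eq:same}, this gives $\varphi (R_k (\sigma)) = R_{k'} (\varphi \sigma)$.
Thus \eqref{eq:iso} holds in both cases.
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:worst})]
We construct, by induction on $n$, a generic game with $m^{n - 3} + 1$ Nash plays, each of which is the subgame perfect play of a variant.
Proposition \ref{prop:three} is the base case.

Given the game for $n$ players, add a new first player, each of whose actions leads to a copy of it.
Add suitable constants to the old payoffs in each copy, so that there are no ties between copies.
Hidden nodes of the copies remain hidden, and their variants can be chosen independently.
For each action $x$, choose a play $a_x \in Z_x$ that restricts to a Nash play of the copy.
Give the new player distinct payoffs, with $a_0, a_1, \ldots, a_{m - 1}$ as the $m$ worst plays, in increasing order.

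A Nash play of the new game restricts to a Nash play of its copy.
It cannot be any of $a_0, \ldots, a_{m - 2}$, since these are worse for the new player than every play in $Z_{m - 1}$.
This leaves $m (m^{n - 3} + 1) - (m - 1) = m^{n - 2} + 1$ candidates.
Given a candidate $z$, choose a variant of its copy that leads to $z$, and a variant of each other copy $x$ that leads to $a_x$.
The new player prefers $z$ to each of these $a_x$, so $z$ is the subgame perfect play of the resulting variant.
In particular $z \in P (k)$, and so $z$ is a Nash play.
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:decay})]
Let $u$ have height $h + 1 \geq 4$.
For each child $d$ of $u$ put
\[ F_d (s) = \nu_d \{ y \in Z_d \mid k_u (y) < s \} \]
Given $k$, the subgame perfect plays of $k^\pi$ from the children of $u$ are independent, since they depend on disjoint sets of permutations.
The owner of $u$ chooses the best of them according to $k_u$.
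So for a child $a$ and a play $z \in Z_a$,
\begin{equation}\label{eq:recursion}
\nu_u (z) = \nu_a (z) \prod_{d \neq a} F_d (k_u (z))
\end{equation}

The measures $\nu_d$ are independent of each other and of $k_u$.
Given $\nu_d$, the variable $F_d (s)$ is a weighted sum of independent indicators, with mean $s$ and variance $s (1 - s) \| \nu_d \|^2$.
Hence $\E F_d (s)^2 = s^2 + s (1 - s) \rho_h$.
For fixed $z \in Z_a$, the measure $\nu_a$, the number $k_u (z)$ and the functions $F_d$ for $d \neq a$ are mutually independent.
Squaring \eqref{eq:recursion}, taking expectations and summing over $z \in Z_u$ gives
\[ \rho_{h + 1} = \rho_h \, g (\rho_h) \qquad \text{where} \qquad g (\rho) = m \int_0^1 \left( s^2 + s (1 - s) \rho \right)^{m - 1} ds \]

The function $g$ is positive and strictly increasing on $[0, 1]$, with $g (1) = 1$.
After rescaling payoffs into $(0, 1)$, proposition \ref{prop:three} shows that at height $3$ the measure $\nu_u$ fails to be a point mass with positive probability.
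So $\rho_3 < 1$.
The sequence $\rho_h$ is decreasing, and therefore $\rho_{h + 1} \leq \theta \rho_h$ for $\theta = g (\rho_3) < 1$.
\end{proof}

\begin{proof}[Proof (theorem \ref{thm:hull})]
Let $A_u$ be the support of $\nu_u$.
Let $u$ have height $h + 1 \geq 4$, and let $a$ be a child of $u$.
By \eqref{eq:recursion}, a play $z \in Z_a$ lies in $A_u$ iff it lies in $A_a$ and $k_u (z) > \min_{y \in A_d} k_u (y)$ for every other child $d$.
Condition on the payoffs of the last $h$ players.
For given $z$ and $d$, this inequality fails with probability
\begin{equation}\label{eq:loss}
\frac{1}{| A_d | + 1} \leq \| \nu_d \|^2
\end{equation}
where the bound follows from the Cauchy--Schwarz inequality.

Put $\alpha_h = m^{-h} \, \E | A_a |$ for a node $a$ of height $h$.
This does not depend on $n$.
Since $A_a$ is independent of $\nu_d$ for $d \neq a$, the bound \eqref{eq:loss} gives
\[ \alpha_h (1 - (m - 1) \rho_h) \leq \alpha_{h + 1} \leq \alpha_h \]
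Every $\alpha_h$ is positive, and $\sum_h \rho_h < \infty$ by proposition \ref{prop:decay}.
So $\alpha_h$ decreases to a limit $\alpha > 0$.

Let $M_h = m^{-n} \sum_a | A_a |$, where $a$ ranges over the nodes of height $h$.
Then $\E M_h = \alpha_h$ and $M_h \geq M_n = m^{-n} | A (k) |$.
Consequently $\E | M_h - M_n | \leq \alpha_h - \alpha$.
For fixed $h$, the variable $M_h$ is the average of $m^{n - h}$ independent, identically distributed variables in $[0, 1]$, so $\E | M_h - \alpha_h | \to 0$ as $n \to \infty$.
Hence
\[ \limsup_{n \to \infty} \E | M_n - \alpha | \leq 2 (\alpha_h - \alpha) \]
for every $h$.
Thus $M_n \to \alpha$ in probability, and the first claim holds with $c = \alpha / 2$.

For the second claim, let $a$ be the given node of height $h$, and let $z$ be the lexicographically first element of $A_a$.
It is determined by the payoffs of the last $h$ players.
Applying \eqref{eq:loss} at each proper ancestor of $a$, we obtain
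\[ \Pr [z \notin A (k)] \leq (m - 1) \sum_{l \geq h} \rho_l \leq \frac{m - 1}{\theta^3 (1 - \theta)} \, \theta^h \qedhere \]
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:clt})]
Let $\sigma^*$ be the subgame perfect equilibrium of $k^\pi$, and put $y_u = z_u (\sigma^*)$.
Let $u_h$ be the node of height $h$ on $z^*$.
For $h \geq 3$, let $\F_h$ be the $\sigma$-algebra generated by $\pi$ and the payoffs of the last $h$ players.

Let $u$ have height $h + 1 \geq 4$, and put $U_u = k_u (y_u)$.
Given $\F_h$, the plays $y_d$ and measures $\nu_d$ at the children $d$ of $u$ are fixed, while the values of $k_u$ are independent and uniform.
So $U_u$ is the maximum of $m$ independent uniform variables, and $\sigma^* (u)$ is its position.
Hence, given $\F_h$, all the variables $U_u$ and $\sigma^* (u)$ at height $h + 1$ are independent, each $\sigma^* (u)$ is a uniform action, and each $U_u^m$ is uniform in $[0, 1]$.
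Applying this at successive heights has two consequences.
Firstly, $u_h$ is independent of $\F_h$, being determined by the actions at greater heights.
Secondly, the variables $- m \ln U_{u_h}$ for $4 \leq h \leq n$ are independent and exponentially distributed, with mean $1$ and variance $1$.

By the central limit theorem, the proposition holds with $- \ln q (z^*)$ replaced by
\[ T_n = - (m - 1) \sum_{h = 4}^n \ln U_{u_h} \]
It remains to show that $\ln q (z^*) + T_n$ is bounded in probability as $n \to \infty$.

For a child $d$ of a node $u$ of height $h + 1 \geq 4$, let $\mu_d$ be $\nu_d$ if $q = \nu$, and the uniform measure on $Z_d$ if $q = w$.
The uniform measure has the smallest norm, so $\E \| \mu_d \|^2 \leq \rho_h$ in both cases.
Put
\[ V_d = \mu_d \{ y \in Z_d \mid k_u (y) < U_u \} \qquad \qquad D_u = \sum_d \left| \ln (V_d / U_u) \right| \]
where the sum is over the $m - 1$ children not chosen by $\sigma^*$.
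For these children $V_d \geq \mu_d (y_d) > 0$, so $D_u$ is almost surely finite.

By \eqref{eq:recursion} or proposition \ref{prop:count}, $q (z^*)$ is the product of the numbers $V_d$ over the unchosen children of $u_4, \ldots, u_n$, multiplied by a factor for the last three moves.
That factor is $\nu_{u_3} (z^*)$ if $q = \nu$.
If $q = w$, it is the proportion of Nash equilibria among the profiles of the subgame at $u_3$ that lead to $z^*$.
In both cases it is positive, and lies in a finite set depending only on $m$.
Hence for some constant $K$,
\begin{equation}\label{eq:error}
| \ln q (z^*) + T_n | \leq K + \sum_{h = 4}^n D_{u_h}
\end{equation}
For a fixed node $u$ of height $h$, the variable $D_u$ is $\F_h$-measurable, and its distribution depends on neither $u$ nor $n$.
Since $u_h$ is independent of $\F_h$, the variable $D_{u_h}$ has this same distribution.

Fix $u$ of height $h + 1$.
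Condition on $\F_h$ and on the $m$ values $k_u (y_d)$, which determine $U_u$ and $\sigma^* (u)$.
For an unchosen child $d$,
\[ V_d - U_u = \mu_d (y_d) (1 - U_u) + \sum_{y \neq y_d} \mu_d (y) \left( \mathbf 1 [k_u (y) < U_u] - U_u \right) \]
The terms of the sum are conditionally independent with mean zero.
So the conditional mean of $(V_d - U_u)^2$ is at most $\| \mu_d \|^2$, and summing over the unchosen children gives $\E \sum_d (V_d - U_u)^2 \leq m \rho_h$.
By Markov's inequality and the distribution of $U_u$,
\[ \Pr \left[ \max_d | V_d - U_u | > \rho_h^{1/4} \right] \leq m \rho_h^{1/2} \qquad \qquad \Pr \left[ U_u < \rho_h^{1/8} \right] = \rho_h^{m/8} \leq \rho_h^{1/4} \]
Outside these two events, every ratio $V_d / U_u$ is within $\rho_h^{1/8}$ of $1$.
Therefore, once $h$ is so large that $\rho_h^{1/8} \leq 1/2$,
\[ \Pr \left[ D_u > 2 m \rho_h^{1/8} \right] \leq m \rho_h^{1/2} + \rho_h^{1/4} \]

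Both the thresholds and the probabilities here are summable in $h$, by proposition \ref{prop:decay}.
So for each $\varepsilon > 0$ there is an $H$, independent of $n$, such that $\sum_{H < h \leq n} D_{u_h} \leq 1$ with probability at least $1 - \varepsilon$.
The remaining terms $D_{u_4}, \ldots, D_{u_H}$ are almost surely finite, with distributions independent of $n$.
Thus the right hand side of \eqref{eq:error} is bounded in probability, as required.
\end{proof}

\end{document}
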